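# Exact Flow Propagation Can Lose All Vehicles of an Origin-Destination Pair in Discrete-Time Dynamic User Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Ban, Liu and Ferris formulated discrete-time dynamic user equilibrium as a complementarity problem that interpolates exact link exit rates. We show that its solutions need not approach the continuous-time equilibrium as the time step shrinks, and that no other local interpolation of those rates repairs this. Our network has four links with affine travel times that include an inflow term, and two constant-time connectors. Its continuous-time equilibrium is unique. Yet along a sequence of time steps tending to zero, every discrete equilibrium loses all vehicles of one origin-destination pair. For the original interpolation, a discrete equilibrium exists and its flows are unique. Almost total loss also occurs on open sets of link parameters, for most small time steps, unless the number of interpolation points grows linearly with the inverse of the first-in-first-out margin. Without the inflow term, the original model loses a fixed fraction of the demand on two parallel links, even under mild congestion.

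## 1. Introduction

Analytical models of dynamic user equilibrium (DUE), such as that of Friesz et al. (*1*), are usually posed in continuous time and solved on a time grid. Vehicles leave a link between grid points, so a discrete model must transfer exit flows to the grid. Wie et al. (*2*) divided them between neighboring grid points. Ban, Liu and Ferris (*3*) instead followed Astarita (*4*), computing the exact exit rate at each exit time and interpolating these rates. They obtained a link-node nonlinear complementarity problem, NCPDUE, and gave conditions for its solution set to be nonempty and compact. They did not ask whether this set approaches the continuous-time equilibria when the grid is refined.

Such convergence is known for some other models. Pang et al. (*5*) analyzed a convergent time-stepping method for a single bottleneck. For deterministic queueing networks, Sering et al. (*6*) proved convergence of packet flows on fixed routes, and Olver et al. (*7*) proved convergence of equilibria for one origin-destination (OD) pair.

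The closest negative evidence concerns network loading. Nie and Zhang (*8*) reported numerical difficulties with Astarita's procedure and replaced it by one based on cumulative curves. It is also familiar that nonconservative schemes for conservation laws can have wrong limits (*9*). Neither fact settles the question for DUE. Interpolation conserves a smooth inflow up to an error that vanishes with the time step, and equilibrium inflows cannot be prescribed. A counterexample must show that route choice itself forces a harmful inflow pattern. We know of no earlier result of this kind for NCPDUE.

We prove three results.

- **Theorem 1.** On one network, for arbitrarily small time steps, every local rule that respects the exact exit rates loses all vehicles of one OD pair in every solution.
- **Theorem 2.** Let $\Lambda$ bound $1/(1+\dot\tau)$, where $\tau$ is the link travel time. Any rule, exact or not, whose radius is below a small constant times $\Lambda$ loses almost all vehicles of one OD pair. This happens on an open set of link parameters and for most small time steps. A radius of order $\Lambda$ suffices to conserve flow.
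- **Theorem 3.** If travel times have no inflow term, NCPDUE loses a fixed fraction of the demand with one OD pair and two links, even when travel times vary slowly.

Theorems 1 and 2 use several destinations, the inflow term of (*3*), two constant-time connectors, and quickly falling travel times. Our subject is the model stated in equations (21) and (22) of (*3*). The computations in (*3*) load the network by the cumulative method of (*8*), and we make no claim against them.

Section 2 gives the network and its continuous-time equilibrium. Section 3 defines the discrete model and proves a maximum principle for its solutions. Theorems 1 and 2 follow in Section 4 and Theorem 3 in Section 5. Section 6 concludes.

## 2. Continuous time DUE model

### 2.1 DUE Condition and Network Constraints

Let $u_{as}$ and $v_{as}$ be the inflow and exit rates of link $a$ for destination $s$. Dropping $s$ means summing over destinations. The network is empty at time 0, and $x_a$ is the number of vehicles on link $a$. The travel time is

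$$\tau_a=\alpha_a+\beta_a(x_a+\sigma_a u_a). \tag{1}$$

This is function (32) of (*3*), with $\beta_a=\alpha_a\beta_a^x$ and $\sigma_a=\beta_a^u/\beta_a^x$. We write $\gamma_a=\beta_a\sigma_a$.

The exit time $e_a(t)=t+\tau_a(t)$ must be absolutely continuous with $\dot e_a>0$ almost everywhere. This is the first-in-first-out (FIFO) condition. The link dynamics are

$$\dot x_a=u_a-v_a,\qquad v_{as}(e_a(t))=u_{as}(t)/\dot e_a(t), \tag{2}$$

with $v_{as}=0$ before $e_a(0)$. A DUE is a nonnegative flow that satisfies these constraints, is conserved at nodes, and uses only quickest routes.

From (1) and (2),

$$\dot e_a=\beta_au_a+f_a,\qquad f_a=1-\beta_av_a+\gamma_a\dot u_a. \tag{3}$$

Suppose a bounded inflow stops at some time, and $f_a$ exceeds a positive constant until then. Then $\beta_au_a/\dot e_a$, and hence $\beta_av_a$, is at most a constant less than 1. So FIFO also holds afterwards.

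### 2.2 Test Network

Fix an integer $m\ge1$ and numbers $0<\sigma\le1/8$ and $0<\mu\le1/\sigma$. Put $\kappa=1/(4m)$. The network $\mathcal N(m,\sigma,\mu)$ has nodes $o,p,q,A,B$ and the links in Table 1.

**Table 1 Links of the test network**

| Link | From, to | $\alpha_a$ | $\beta_a$ | $\sigma_a$ |
|---|---|---|---|---|
| 1 | $o,p$ | $3+m$ | 1 | $\sigma$ |
| 2 | $o,q$ | $5+m$ | 1 | $\sigma$ |
| 3 | $p,A$ | $6-2\kappa$ | $\mu$ | $\sigma$ |
| 4 | $q,A$ | 2 | $\mu$ | $\sigma$ |
| 5 | $p,B$ | $6-2\kappa$ | 0 | 0 |
| 6 | $q,B$ | 2 | 0 | 0 |

Let $t_i=5+(2+i)m$ for $i=0,\dots,6$. The demand rates are continuous, and linear between the times named below.

- From $o$ to each of $p$ and $q$, the rate $c(t)$ is $4m-1$ on $[0,3]$ and zero from $3+m$ on.
- From $o$ to $A$, the rate $d_A(t)$ is zero outside $(t_2,t_4)$ and equals $\kappa/2$ at $t_3$. Its integral is $1/8$.
- From $o$ to $B$, the rate is $D(t)-d_A(t)$, where $D$ is zero outside $(t_0,t_6)$ and equals $2\kappa$ on $[t_1,t_5]$.
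- From each of $p$ and $q$ to $B$, the rate is always 1. This keeps the connectors in use.

A *$\xi$-perturbation* changes each nonzero $\alpha_a,\beta_a,\sigma_a$ independently by at most $\xi$. We always write $\delta=\alpha_5-\alpha_6$, so $\delta=4-2\kappa$ in the unperturbed network. Constants in $O(\cdot)$ may depend on $m,\sigma,\mu$. In the unperturbed network every $O(\xi)$ term is zero.

### 2.3 Solution Existence and Uniqueness

**Proposition 1** For small $\xi$, every $\xi$-perturbation of $\mathcal N(m,\sigma,\mu)$ has a unique DUE flow, and it delivers all the demand for $A$. In $\mathcal N(1,\sigma,\mu)$, the minimum travel time from $o$ to $A$ at time 10 exceeds $T_0+\mu/32$, where $T_0=129/8+5\sigma/2$.

**Proof.** *Exit rates of links 1 and 2.* Until $t_0$ both links have inflow $c$. Their first exit times $e_a(0)=\alpha_a+\gamma_a(4m-1)$ lie in $(3+m,t_0)$. On $[0,3]$ we have $\dot e_a=1+\beta_a(4m-1)=4m+O(\xi)$, so $e_a(2.8)>t_6+1$. Thus on $[e_a(0),t_6+1]$ the exit rate is the constant

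$$\bar v_a=\frac{4m-1}{1+\beta_a(4m-1)}=1-\kappa+O(\xi). \tag{4}$$

*Inflows of links 1 and 2.* On $[t_0,t_6+1]$ we have $u_1+u_2=D$. Define

$$y=(\alpha_2+\beta_2x_2)-(\alpha_1+\beta_1x_1)-\delta,\qquad U=\frac{y+\gamma_2D}{\gamma_1+\gamma_2}. \tag{5}$$

At $t_0$, link 1 has been discharging for $2+O(\xi)$ longer than link 2. Hence $y(t_0)=2+2(1-\kappa)-\delta+O(\xi)=O(\xi)$. The two route times to $B$ differ by

$$\tau_1+\delta-\tau_2=(\gamma_1+\gamma_2)(u_1-U). \tag{6}$$

If $u_1>U$, vehicles for $B$ avoid link 1, so $u_1\le d_A$. Likewise $u_1<U$ implies $u_2\le d_A$. These implications force the first equation of

$$u_1=\operatorname{median}\{0,U,D\},\qquad \dot y=\beta_2(D-u_1-\bar v_2)-\beta_1(u_1-\bar v_1), \tag{7}$$

provided that $d_A=0$ or that both $U$ and $D-U$ exceed $\kappa/2$.

System (7) is a Lipschitz differential equation for $y$. Since $U=D/2+O(|y|+\xi)$, it gives $\dot y=O(|y|+\xi)$. By Gronwall's inequality, $y$ and $\dot y$ are $O(\xi)$. So $U$ and $D-U$ equal $\kappa+O(\xi)$ on $[t_1,t_5]$, and by continuity of $y$ the proviso never fails. Every DUE therefore follows (7). On $[t_1,t_5]$ we obtain $e_2=e_1+\delta$ and $\dot e_1=2\kappa+O(\xi)$.

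*FIFO on links 1 and 2.* While $c>0$, we have $v_a=0$ and $|\dot u_a|\le(4m-1)/m$, so $f_a>1/2$. From then until $t_6+1$ we have $|\dot u_a|\le2\kappa+O(\xi)$, because a median changes no faster than its fastest argument. Hence $f_a\ge3\kappa/4-O(\xi)>\kappa/2$. The inflow is at most $4m-1$ in the first period and at most $\kappa+O(\xi)$ in the second. In both periods, therefore,

$$\dot e_a\ge\kappa/2,\qquad \beta_au_a/\dot e_a\le1-\kappa/2. \tag{8}$$

FIFO at later times follows from the observation after (3).

*Links 3 and 4.* For $t\in[t_2,t_4]$ put $\theta=e_1(t)$. Vehicles for $A$ compare $\tau_3(\theta)$ with $\delta+\tau_4(\theta+\delta)$, and

$$u_3(\theta)+u_4(\theta+\delta)=Z(\theta):=d_A(t)/\dot e_1(t).$$

The support of $Z$ has length $1+O(\xi)$, so neither link discharges while it receives flow. The split is thus governed by a system of the form (5), (7), with $Z$ in place of $D$ and zero exit rates. The variable in the role of $y$ starts at $\delta+\alpha_4-\alpha_3=O(\xi)$. The solution is unique, and in the unperturbed network it is the equal split.

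On $[t_1,t_5]$, $\dot e_1$ is an affine function of $y$, so $\ddot e_1=O(\xi)$ and $|Z'|\le1/2+O(\xi)$. Hence $f_3,f_4\ge1/2-O(\xi)$ while flow enters, and FIFO holds. Vehicles for $B$ make up the rest of $u_1$ and $u_2$. This defines a DUE and determines all its flows. By (2) it delivers all the demand for $A$.

Finally, in $\mathcal N(1,\sigma,\mu)$,

$$\tau_1(10)=4+\tfrac{21}{2}+\tfrac58-\tfrac34(6-3\sigma)+\tfrac\sigma4=\tfrac{85}{8}+\tfrac{5\sigma}{2}.$$

A vehicle departing then finds $x_3=1/32$, and $\alpha_3=11/2$. □

## 3. Discrete time DUE model

### 3.1 Propagation Rules and Complementarity Formulation

Let $\Delta$ be the time step and $d_{is}^k=d_{is}(k\Delta)$ the demand rate. With the index conventions of (*3*), set

$$x_a^k=\Delta\sum_{1\le j<k}(u_a^j-v_a^j),\qquad e_a^k=(k-1)\Delta+\tau_a^k,\qquad w_{as}^k=u_{as}^k/g_a^k. \tag{9}$$

Here $\tau_a^k$ is given by (1), and

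$$g_a^k=\frac{e_a^{k+1}-e_a^k}{\Delta}=1+\beta_a(u_a^k-v_a^k)+\gamma_a\frac{u_a^{k+1}-u_a^k}{\Delta}. \tag{10}$$

The factor $1/g_a^k$ is called $\lambda_a^{1,k}$ in (*3*), and $w_{as}^k$ is the exact exit rate at time $e_a^k$.

A *rule of radius $r\ge1$* transfers these rates to the grid. It sets $v_{as}^l=0$ when $l\Delta<e_a^1$. When $e_a^j\le l\Delta<e_a^{j+1}$, it computes $v_{as}^l\ge0$ from $l$, $\Delta$ and the data

$$(e_a^i,w_{as}^i),\qquad i\ge1,\quad |i-j|\le r.$$

The computation may be nonlinear. We require only that it returns $w$ whenever all the rates in its data equal $w$. Two classes of rules are of interest.

- A rule is *exact* if $v_{as}^l=w_{as}^j$ whenever $e_a^j=l\Delta$.
- A rule is *averaging* if it returns a convex combination of the rates, with weights depending only on $l$, $\Delta$ and the exit times in its data.

The *linear rule* of (*3*) interpolates linearly between $(e_a^j,w_{as}^j)$ and $(e_a^{j+1},w_{as}^{j+1})$. It is exact and averaging, with radius 1. Local polynomial interpolation of any degree, with negative values replaced by zero, is also exact.

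Let $\hat\pi_{is}$ be the piecewise linear function with $\hat\pi_{is}(l\Delta)=\pi_{is}^l$, and let $\pi_{ss}=0$. A *solution* is a pair $(u,\pi)$ with $\tau_a^k>0$, $g_a^k>0$ and

$$\begin{aligned}
&0\le u_{as}^k\ \perp\ \tau_a^k+\hat\pi_{js}(e_a^k)-\pi_{is}^k\ge0 &&\text{for each link }a=(i,j),\\
&\sum_{a\text{ leaving }i}u_{as}^k=d_{is}^k+\sum_{a\text{ entering }i}v_{as}^k,\quad \pi_{is}^k\ge0 &&\text{for each node }i\ne s.
\end{aligned} \tag{11}$$

Variables are present only for links and nodes from which $s$ can be reached. With the linear rule, (11) is model (21) of (*3*). By Theorem 1 of (*3*), that model is equivalent to NCPDUE when travel times are positive. At a node without flow, (11) allows $\pi$ to lie below the minimum travel time, and our proofs cover this possibility.

We let $k$ range over all positive integers to avoid terminal conditions. The proofs that flow is lost use only a bounded time range, so they also apply to any sufficiently long finite study period.

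### 3.2 Aggregated Flows on the First Two Links

The first lemma is the discrete form of the observation after (3). We omit the link index.

**Lemma 1** Consider an averaging rule and a link with $u^k=0$ for $k>J$. Suppose the link has been loaded up to step $J+2r+1$, with positive travel times and increasing exit times. Suppose also that $\beta w^k\le1-g_0$ for $k\le J$, where $g_0>0$. Then the loading extends to all steps with positive travel times, and $g_0\le g^l\le1$ for $l>J$.

**Proof.** Let $l\ge J+2r+1$. If $l\Delta<e^{J+r+1}$, then $v^l$ is determined by known data and $0\le\beta v^l\le1-g_0$. Otherwise all the rates in its data vanish and $v^l=0$. In both cases $g^l=1-\beta v^l\in[g_0,1]$, and the same bound holds for the steps after $J$ that are already loaded. In the first case $\tau^{l+1}=e^{l+1}-l\Delta>0$. In the second, $\tau^{l+1}=\tau^l$. □

In the rest of this section we assume $(r+2)\Delta\le1/8$ and one of two cases:

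- **(U)** The network is $\mathcal N(m,\sigma,\mu)$ and $1/\Delta$ is an integer. All $O(\xi)$ terms are then zero.
- **(P)** The network is a $\xi$-perturbation, $\xi$ is sufficiently small, and $\Delta\le\xi$.

**Lemma 2** There are sequences $u_1^k,u_2^k$ with the following properties.

*a)* They are the aggregated inflows of links 1 and 2 in every solution.

*b)* For the steps with $t_1\le k\Delta\le t_5$, we have $u_a^k=\kappa+O(\xi)$ and $e_2^k=e_1^k+\delta$. Consecutive exit times of these steps differ by $(2\kappa+O(\xi))\Delta$.

*c)* Under an averaging rule they give $\tau_a^k>0$ and $g_a^k\ge\kappa/2$ for all $k$. After $t_0$ they send flow only into links on a quickest route to $B$.

**Proof.** The inflows before $t_0$ are forced. For $(k+1)\Delta\le3$ we have $g_a^k=4m+O(\xi)$ and $w_a^k=\bar v_a$. Let $j$ be the last index with $(j+r+1)\Delta\le3$. Then $(j-1)\Delta>2.8$, so $e_a^j>t_6+1$. Since the rule reproduces constants, every solution has

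$$v_a^l=0\ \text{ for }l\Delta<e_a^1,\qquad v_a^l=\bar v_a\ \text{ for }e_a^1\le l\Delta\le t_6+1. \tag{12}$$

Define $y^k$ and $U^k$ by (5). At the first step with $k\Delta\ge t_0$ we have $y^k=O(\xi)$, as before. In case (U), link 1 has discharged for exactly $2/\Delta$ more steps than link 2, so $y^k=0$. From this step until $t_6+1$ define

$$u_1^k=\operatorname{median}\{0,U^k,D^k\},\qquad u_2^k=D^k-u_1^k,$$
$$y^{k+1}=y^k+\Delta\,[\beta_2(u_2^k-\bar v_2)-\beta_1(u_1^k-\bar v_1)].$$

Later inflows are zero. The discrete Gronwall inequality gives $y^k=O(\xi)$ and $(y^{k+1}-y^k)/\Delta=O(\xi)$. With (6) and (10), this proves *b)*.

Links 5 and 6 are used at every step, so every solution has $\pi_{pB}^l=\alpha_5$ and $\pi_{qB}^l=\alpha_6$. The argument after (6) therefore applies at each step. Induction on $k$ proves *a)*.

For *c)*, compute the exit times up to $t_6+1$ from (12). The inflows and their difference quotients obey the bounds used for (8). By (10), $g_a^k\ge\kappa/2$ and $\beta_aw_a^k\le1-\kappa/2$. The exit times thus increase, and the rule does return (12). Lemma 1 covers the remaining steps. The last assertion follows from (6). □

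### 3.3 A Maximum Principle

The remaining travel times on the two routes to $A$ are piecewise linear functions whose knots interlace. A vehicle is recorded by the rule only if it arrives near a knot of its own route. At a highest knot, however, the other route is at least as quick. This keeps recorded vehicles from building up congestion, as the next lemma makes precise.

Let $\|z\|$ be the distance from $z$ to the nearest integer. For $a=3,4$, let $N_a=\Delta\sum_lu_a^l$. Then $N_3+N_4$ is the number of vehicles for $A$ that ever leave links 1 and 2.

**Lemma 3** Suppose $\sigma_*:=\min\{\sigma_3,\sigma_4\}\ge\Delta$, $\|\delta/\Delta\|\ge\phi>0$ and $0\le\rho\le\phi^2/4$. Consider a solution with this property:

**(S)** If $a\in\{1,2\}$ and $v_{aA}^l>0$, then some step $k$ has $u_{aA}^k>0$ and $|e_a^k-l\Delta|\le\rho\Delta$.

Put $G_0=\max\{\alpha_3,\delta+\alpha_4\}$ and $G=\max\{\alpha_3+\beta_3N_3,\ \delta+\alpha_4+\beta_4N_4\}$. Then

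$$G\le G_0+\frac{6\rho}{\phi^2\sigma_*}\,G. \tag{13}$$

**Proof.** *Knots.* Define $\Pi_1(\theta)=\hat\pi_{pA}(\theta)$ and $\Pi_2(\theta)=\delta+\hat\pi_{qA}(\theta+\delta)$. By Lemma 2, at a step with $d_A^k>0$ the cost of choosing link $a$ is $\tau_1^k+\Pi_a(e_1^k)$.

The knots of $\Pi_1$ are the points $l\Delta$, and those of $\Pi_2$ are $l\Delta-\delta$. List them together in increasing order as $\theta_i$. In the time range considered, they alternate between the routes, adjacent knots are at least $\phi\Delta$ apart, and $\theta_{i+2}=\theta_i+\Delta$. Attach three numbers to each knot:

$$(P_i,b_i,R_i)=\begin{cases}(\pi_{pA}^l,\ \alpha_3+\beta_3x_3^l,\ \tau_3^l), & \theta_i=l\Delta,\\ (\delta+\pi_{qA}^l,\ \delta+\alpha_4+\beta_4x_4^l,\ \delta+\tau_4^l), & \theta_i=l\Delta-\delta.\end{cases}$$

Call the knot *active* if the corresponding inflow, $u_3^l=v_{1A}^l$ or $u_4^l=v_{2A}^l$, is positive. By (11), $0\le P_i\le R_i$, with $P_i=R_i$ at active knots. At inactive knots $R_i=b_i$.

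If no knot is active, then $G=G_0$. Otherwise, by (S) and Lemma 2, the active knots lie in an interval of length $1+O(\xi)+2\rho\Delta$. Take a block of consecutive knots that contains them all, has two inactive knots at each end, and spans at most $3/2$. Number its first knot 0.

Links 3 and 4 discharge nothing up to the end of the block. To see this, suppose the exit rates of such a link vanish before step $l$. Then $\tau_a^j\ge\alpha_a$ for $j\le l$. By FIFO, the data for $v_a^l$ then come from entry times at most $l\Delta-\alpha_a+(r+1)\Delta<l\Delta-3/2$. These precede the block, so $v_a^l=0$.

Consequently $G$ is the largest $b_i$ in the block, and within the block

$$b_{i+2}=\Big(1-\frac\Delta{\sigma_a}\Big)b_i+\frac\Delta{\sigma_a}R_i, \tag{14}$$

where $a\in\{3,4\}$ is the link of knot $i$.

*Route choice.* Let $H_i$ be $P_i$ minus the value at $\theta_i$ of the other route's function. Thus

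$$H_i=P_i-\omega_iP_{i-1}-(1-\omega_i)P_{i+1},$$

where $\theta_i=\omega_i\theta_{i-1}+(1-\omega_i)\theta_{i+1}$ and $\phi\le\omega_i\le1-\phi$. At inactive knots, $H_i\le P_i\le G$.

Let knot $i$ be active. Its route's function minus the other route's function is linear between adjacent knots. This difference equals $H_i$ at $\theta_i$ and $-H_{i\pm1}$ at $\theta_{i\pm1}$. By (S) and (11), it is nonpositive at some point within $\rho\Delta$ of $\theta_i$. So $(1-\nu)H_i\le\nu H_j$ for a neighbor $j$ and some $0\le\nu\le\rho/\phi$. With $\eta=2\rho/\phi\le\phi/2$, we get

$$H_i\le\eta\max\{0,H_{i-1},H_{i+1}\}. \tag{15}$$

Since $\eta<1$, a positive maximum of $H$ over the block cannot occur at an active knot. Hence $H_i\le G$ throughout. Let $\ell_i$ be the distance in index from $i$ to the nearest inactive knot. Iterating (15) gives $H_i\le G\eta^{\ell_i}$, with the convention $0^0=1$.

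*Barrier.* Put $K=2\eta G/\phi$ and $\psi_i=K\eta^{\ell_i}$. An active knot has a neighbor at distance $\ell_i-1$, so

$$\omega_i\psi_{i-1}+(1-\omega_i)\psi_{i+1}-\psi_i\ge K\eta^{\ell_i-1}(\phi-\eta)\ge G\eta^{\ell_i}\ge H_i.$$

Fix $\zeta>K/\sigma_*$. At every active knot, the sequence $P_i+\psi_i-\zeta(\theta_i-\theta_0)$ is at most the weighted mean of its two neighbors. Its leftmost maximizer in the block is therefore inactive. Let $M$ be the maximum of $b_i-\zeta(\theta_i-\theta_0)$ over the block. It follows that every knot of the block satisfies

$$R_i-\zeta(\theta_i-\theta_0)\le M+K.$$

The weights in (14) are nonnegative, so

$$b_{i+2}-\zeta(\theta_{i+2}-\theta_0)\le M+\Delta(K/\sigma_*-\zeta)<M.$$

Thus $M$ is attained at one of the first two knots, and $M\le G_0$. Hence $G\le G_0+3\zeta/2$. Letting $\zeta$ decrease to $K/\sigma_*=4\rho G/(\phi^2\sigma_*)$ gives (13). □

## 4. Loss of flow at equilibrium

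### 4.1 Exact Rules

**Theorem 1** Consider $\mathcal N(1,\sigma,\mu)$ with $\Delta=1/n$, where $n\equiv1\pmod4$ and $n\sigma$ is an integer. Use any exact rule whose radius satisfies $8(r+2)\le n$.

*a)* In every solution, no vehicle reaches $A$, and $\pi_{oA}^{10n}<T_0$.

*b)* All solutions have the same inflow vector $u$.

*c)* If the rule is also averaging, as in NCPDUE, a solution exists in which $\pi$ equals the discrete minimum travel times and $\lambda^1\le8$.

**Proof.** Let $8n\le k\le12n$. By Lemma 2 and its proof, $u_1^k=1/4$ and

$$\sum_{j<k}u_1^j=\frac{21n-3}{2}+\frac{2k-15n-1}{8},\qquad \sum_{j<k}v_1^j=\frac34(k-4n-3n\sigma).$$

Substitution in (9) gives

$$\frac{e_1^k}{\Delta}=\frac{k+5n\sigma}{2}+\frac{125n-21}{8},\qquad \frac{e_2^k}{\Delta}=\frac{e_1^k}{\Delta}+\frac{7n}{2}. \tag{16}$$

Since $n\equiv1\pmod4$, both numbers are multiples of $1/2$, and exactly one is an integer. So at each such step exactly one of the two links has its exit time on the grid.

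Suppose $a\in\{1,2\}$, $v_{aA}^l>0$ and $e_a^j\le l\Delta<e_a^{j+1}$. Some rate in the data is positive, so $j$ is within $r$ steps of the interval $(9n,11n)$. By (16), $e_a^j/\Delta$ is a multiple of $1/2$ and $e_a^{j+1}=e_a^j+\Delta/2$. This forces $e_a^j=l\Delta$. Exactness gives $v_{aA}^l=2u_{aA}^j$, so (S) holds with $\rho=0$.

Apply Lemma 3 with $\phi=1/2$, noting that $\sigma\ge\Delta$. It gives $G\le G_0$. As $\alpha_3=\delta+\alpha_4$, we conclude that $N_3=N_4=0$, and nothing reaches $A$. Moreover, (11) and (16) give

$$\pi_{oA}^{10n}\le\tau_1^{10n}+\alpha_3=T_0-13\Delta/8.$$

This proves *a)*.

By exactness and $N_3=N_4=0$, all of $d_A^k$ must enter the link whose exit time is off the grid. Lemma 2 then determines the flows for $B$ on links 1 and 2, and the rule determines the inflows of links 5 and 6. This proves *b)*.

For *c)*, use these flows. They are nonnegative because $d_A^k\le1/8<u_a^k$ whenever $d_A^k>0$. Lemma 2 gives positive travel times and $g_a^k\ge1/8$ on links 1 and 2. The argument for (S) shows that $v_{1A}=v_{2A}=0$, so the other links have constant travel times. Let $\pi$ be the minimum travel times. The two routes to $A$ tie whenever $d_A^k>0$, and vehicles for $B$ use quickest routes by Lemma 2. Hence (11) holds. □

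For example, $\sigma=1/9$ and $n=45,81,117,\dots$ give one fixed network and time steps tending to zero. By Proposition 1, the travel time from $o$ to $A$ is underestimated by more than $\mu/32$ at each of these steps. Since $T_0<17$, taking $\mu=1/\sigma$ to be a large integer congruent to 1 modulo 4 makes the ratio of true to predicted travel time arbitrarily large.

The loss is caused by route choice. If $d_A^k$ were split equally, as in the continuous-time DUE, an exact rule would pass exactly $\Delta\sum_kd_A^k=1/8$ vehicles to links 3 and 4. Under an averaging rule the aggregated exit rates do not depend on the split, so the missing vehicles are delivered to $B$.

The lost vehicles enter while $g=1/2$. For the linear rule this is the largest value at which total loss can occur. If $g^{j-1}$ and $g^j$ both exceed $1/2$, the interval $(e^{j-1},e^{j+1})$ contains a grid point, and $w^j$ receives positive weight there.

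### 4.2 A Lower Bound on the Radius

Theorem 1 uses exit times that fall exactly on the grid. The next result needs no such coincidence, and it covers rules that are not exact.

**Theorem 2** Let $0<\sigma\le1/8$, $0<\varepsilon<1/2$, $r\ge1$ and $m\ge1500\,r/(\sigma\varepsilon^3)$. There is $\xi>0$ with the following property. Take any $\xi$-perturbation of $\mathcal N(m,\sigma,1)$, any rule of radius $r$, and any $\Delta\le\xi$ with $\|\delta/\Delta\|\ge\varepsilon$.

*a)* Every solution has $N_3+N_4\le\varepsilon/8$. That is, at most a fraction $\varepsilon$ of the demand for $A$ ever leaves links 1 and 2.

*b)* If the rule is averaging, a solution exists with $\lambda^1\le8m$.

**Proof.** Take $\xi$ small enough that case (P) applies, $(r+2)\Delta\le1/8$ and $\Delta\le\sigma_*$. Suppose $a\in\{1,2\}$ and $v_{aA}^l>0$. Then the data include a step $k$ with $u_{aA}^k>0$. By Lemma 2,

$$|e_a^k-l\Delta|\le(r+1)(2\kappa+O(\xi))\Delta\le(2r/m)\Delta.$$

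So (S) holds with $\rho=2r/m\le\sigma\varepsilon^3/750$.

Apply Lemma 3 with $\phi=\varepsilon$. The coefficient of $G$ on the right of (13) is at most $\varepsilon/125+O(\xi)$. Since $G_0<6$, we get $G<7$ and $G-G_0\le7\varepsilon/125+O(\xi)$. Both $\alpha_3$ and $\delta+\alpha_4$ equal $G_0+O(\xi)$. For small $\xi$ it follows that

$$N_3+N_4\le14\varepsilon/125+O(\xi)\le\varepsilon/8.$$

For *b)*, take the aggregated inflows of Lemma 2. When $d_A^k>0$, we have $e_2^k-e_1^k=\delta$ and $\|\delta/\Delta\|>2\rho$. So at least one of the two exit times is farther than $\rho\Delta$ from the grid. Send all of $d_A^k$ into that link, which is possible because $d_A^k\le\kappa/2<u_a^k$. Let vehicles for $B$ make up the rest. By the first paragraph, $v_{1A}=v_{2A}=0$.

Set $\pi_{pA}^l=\delta+\pi_{qA}^l=\min\{\alpha_3,\delta+\alpha_4\}$. This satisfies (11) on the unused links 3 and 4 and makes the two choices for $A$ tie. Define the other components of $\pi$ by minimizing over outgoing links. By Lemma 2, this is a solution with $g_a^k\ge\kappa/2=1/(8m)$. □

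The excluded values of $1/\Delta$ have density $2\varepsilon$. By Proposition 1, each network in Theorem 2 has a unique continuous-time DUE that delivers all the demand for $A$, once $\xi$ is small.

Write $\Lambda=8m$ for the bound on $\lambda^1$. For fixed $\sigma$ and $\varepsilon$, Theorem 2 says that a rule needs radius greater than $\sigma\varepsilon^3\Lambda/12000$ to avoid this loss. The linear order in $\Lambda$ cannot be improved. Following the cumulative-curve idea of (*8*), let $v_{as}^l$ be the mean over $[l\Delta,(l+1)\Delta]$ of the function that equals $w_{as}^j$ on $[e_a^j,e_a^{j+1})$ and zero before $e_a^1$. Each piece has integral $\Delta u_{as}^j$, so the flow of every destination is conserved. If $\lambda^1\le\Lambda$, each mean involves at most $\lceil\Lambda\rceil+1$ pieces. This procedure gives up exactness.

## 5. An example with mild congestion

We now drop the inflow term, as in the continuous-time model of (*3*). The travel time at a step then ignores the inflow of that step. This pairing of flows and costs is known to produce oscillating assignments (*10*, *11*). We show that the linear rule turns the oscillation into a loss of vehicles that does not vanish with $\Delta$.

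Take two parallel links from one origin to one destination, with $\tau_1=2+x_1$ and $\tau_2=2+\delta+x_2$. The demand rate is a rational number $d>0$ on $[0,1]$ and zero afterwards. In this section $\delta$ is an irrational number in $(0,d)$. In continuous time, all vehicles use link 1 until time $\delta/d$ and then split equally. All $d$ vehicles arrive.

**Theorem 3** For every $\Delta=1/n$ with $n\ge4$, NCPDUE on this network has a solution, and its inflow vector is unique. It satisfies $|\tau_a^{k+1}-\tau_a^k|\le d\Delta$ for all $k$. As $n\to\infty$, the number of arriving vehicles is

$$d-\frac{d(d-\delta)}{2+2d}+O(1/n),$$

where the constant depends only on $d$.

**Proof.** Nothing exits before time 2. During the demand period, $\tau_1^k-\tau_2^k$ lies in $-\delta+d\Delta\mathbb Z$ and is never zero. So all demand takes the strictly quicker link. Link 1 is used for the first $\lceil n\delta/d\rceil$ steps, and the links then alternate. On each link, $g^k=1+d$ and $w^k=d/(1+d)$ at used steps, while $g^k=1$ and $w^k=0$ at the other steps before time 2. Lemma 1, with $g_0=1/(1+d)$, completes the solution and gives the bound on travel time changes.

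For the initial steps on link 1, the interpolated exit rate is $d/(1+d)$ on an interval of length $(1+d)\delta/d+O(1/n)$. These steps deliver $\delta+O(1/n)$ vehicles.

A used step $j$ of the alternating phase delivers

$$\Delta\,\frac d{1+d}\sum_{l\in\mathbb Z}T(l-e_a^j/\Delta),$$

where $T$ is the tent function with support $[-1,1+d]$ and peak $T(0)=1$. Let $Q$ be the denominator of $d$ in lowest terms. From one used step of a link to the next, $e_a^j/\Delta$ increases by $2+d$. Over $Q$ consecutive used steps, the arguments of $T$ therefore run once through a coset of $Q^{-1}\mathbb Z$.

The knots of $T$ lie in $Q^{-1}\mathbb Z$, so $T$ is a linear combination of the standard hat functions of that lattice. Each hat has integral $1/Q$ and sums to 1 over any coset. The sum of $T$ over the coset is thus $Q\int T=Q(2+d)/2$.

Each complete group of $Q$ used steps hence delivers the fraction $(2+d)/(2+2d)$ of its inflow. The alternating phase carries $d-\delta+O(1/n)$ vehicles, and incomplete groups contribute $O(1/n)$. Adding the two phases gives the result. □

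For $d=1/10$, the travel time slopes stay within $\pm0.1$, the range reported in the case study of (*3*). With $\delta$ small, almost one vehicle in 22 is lost in the limit.

## 6. Conclusions and future research

We showed that the existence and compactness result for NCPDUE cannot be extended to a general convergence theorem. Convergence fails even when the continuous and discrete equilibrium flows are both unique and FIFO holds with a margin independent of the time step. No local exact interpolation avoids the failure. For rules that need not be exact, the radius required to conserve flow at equilibrium grows linearly with the bound on $\lambda^1$.

Two questions remain. First, Theorems 1 and 2 use several destinations and constant-time connectors. We do not know whether NCPDUE can fail to converge with a single destination and a fixed positive inflow term on every link. Second, cumulative loading removes the loss of vehicles, but we have not proved that its equilibria converge when the inflow term is present.
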